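# A Short Proof of the Logarithmic Bound for Online Fractional Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon, Awerbuch, Azar, Buchbinder and Naor proved that the fractional generalized connectivity and generalized cuts problems have deterministic $O(\log m)$-competitive online algorithms, where $m$ is the number of edges. We give a proof that consists of one first-order optimality condition and one application of Hölder's inequality. The algorithm starts from zero and serves each demand by a single Bregman projection with respect to $\sum_e x_e^p$, where $p$ is slightly larger than 1. Its cost is at most $2\lceil\log_2 m\rceil$ times the fractional optimum for $m\ge 3$. The proof uses only that the solutions to a demand form a nonempty, closed, convex and upward closed set. For the two network problems with rational costs, a variant runs in polynomial time and loses a further factor of 2.

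**Key Words and Phrases:** Online network optimization, competitive analysis, fractional covering, Bregman projection

## 1. INTRODUCTION

We consider online problems in which weight is bought on the edges of a graph $G=(V,E)$, directed or undirected, with $m$ edges. The graph and the cost of a unit of weight on each edge are known from the start. Demands arrive one at a time, each must be satisfied on arrival, and weight that has been bought cannot be returned.

A demand is a pair $(S,T)$ of disjoint sets of vertices. In *generalized connectivity* the weights are capacities, which must support a unit of flow from $S$ to $T$. In *generalized cuts* they are lengths, which must place $T$ at distance at least 1 from $S$. The main theorem of [Alon et al. 2006], stated there as Theorems 3 and 4, gives for both problems a deterministic algorithm whose cost is $O(\log m)$ times the fractional optimum. That paper also shows that the order is best possible, and rounds the fractional solution online for facility location, multicast and group Steiner problems. Our subject is a simpler proof of the fractional upper bound.

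### 1.1 Previous work

The original proof guesses the optimum by doubling, restricts the range of the costs, and gives each edge a small initial weight. It then increases weights multiplicatively on violated cuts or paths, and counts these steps with a potential function.

The standard short proof is the primal-dual one of [Buchbinder and Naor 2009]. It needs no guessing. A demand is expressed by linear constraints, using the max-flow min-cut theorem in the case of connectivity. Violated constraints are repaired by a multiplicative update with an additive term. One compares the primal and dual increases in each step, bounds each weight from below by an exponential in its dual load, bounds it from above by a constant, and applies weak duality. This gives the finer ratio $O(\log d)$ when every constraint has at most $d$ variables.

The connection between such updates and entropic regularization was observed in [Buchbinder et al. 2014]. In [Buchbinder et al. 2019, Sec. 2], unweighted set cover is solved by Bregman projections with respect to entropy, starting from weights $1/m$. The cost of each step is bounded by an entropic "shadow cost", which is charged to a potential function.

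Recently, [Kesselheim et al. 2026] gave a short nonconstructive proof for fractional set cover. A minimax theorem reduces the problem to a known distribution of inputs. The algorithm follows the running maximum of the posterior mean of the optimum, shifted down and rescaled, and Doob's maximal inequality bounds its cost.

In all four proofs the logarithm measures the range of a single weight, between a small positive floor and a constant ceiling. Each proof must supply the floor, pay or compensate for it, and justify the ceiling.

### 1.2 Results

Our starting point is that the problem is easy when the cost is the Euclidean norm. Start at $u=0$, and always move to the nearest point that satisfies the new demand. Projection onto a convex set never increases the distance to a point of that set. Thus every offline solution $z$ satisfies $\|u-z\|_2\le\|z\|_2$, and so $\|u\|_2\le 2\|z\|_2$. Phrased in terms of tangent planes, this argument works for every $\ell_p$ norm with $1<p<\infty$. For $p$ close to 1 that norm is within a factor of 2 of the true cost.

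We obtain the following, stated here for $m\ge3$. All logarithms are binary.

- A deterministic $2\lceil\log m\rceil$-competitive algorithm for minimizing the sum of $m$ nonnegative, nondecreasing variables, when the demands are arbitrary nonempty, closed, convex and upward closed sets.
- As special cases, the same ratio for fractional generalized connectivity and generalized cuts. The graph may be directed or undirected, and the costs are arbitrary nonnegative numbers. The vertex versions are included, with $m$ the number of vertices.
- For these network problems with rational costs, a polynomial time variant with ratio $4\lceil\log m\rceil$.

The simplification is that *the cost of an individual step is never estimated*. A single inequality is preserved by every step, and it bounds the final solution directly. There is no floor or ceiling on the weights, no inner loop, and no appeal to max-flow min-cut, duality or minimax. Minimum cuts and an inner loop return only in the polynomial time variant, on which the main proof does not depend. Our algorithm differs from that of [Alon et al. 2006], and we do not pursue the later $O(\log d)$ refinement.

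The ingredients are known. The second part of Lemma 1 is the Pythagorean inequality of [Bregman 1967], whose one-line proof we include. Serving covering demands by projections is the approach of [Buchbinder et al. 2019]. Replacing entropy by a power close to 1 is the idea behind the $p$-norm algorithms of learning theory [Grove et al. 2001; Gentile and Littlestone 1999]. In online covering, [Chan et al. 2015] already raise the exponent of the objective by an inverse logarithm, within a continuous primal-dual algorithm for linear constraints. The explicit update in Section 4.2 should be regarded as a relative of theirs. Our contribution is the observation that, with a power function and a start at zero, the Pythagorean inequality can replace the entire cost analysis.

### 1.3 Organization

Section 2 gives the definitions, and Section 3 gives the algorithm and its complete analysis. Section 4 checks that connectivity and cuts are special cases and treats the running time. Section 5 concludes.

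## 2. PRELIMINARIES

Each edge $e$ has a cost $c_e\ge0$, and weights $w$ have cost $\sum_e c_ew_e$. The weights of an online algorithm never decrease, and after each arrival they satisfy every demand seen so far, each one separately. We assume that every demand can be satisfied. An algorithm is *$\rho$-competitive* if its cost is always at most $\rho$ times that of the cheapest $w^*\in[0,1]^E$ satisfying the same demands.

We work in the following more general setting. A *covering set* is a nonempty closed convex set $K\subseteq\mathbb R_{\ge0}^m$ that is upward closed: if $x\in K$ and $y\ge x$ coordinatewise, then $y\in K$. Covering sets arrive online. The algorithm maintains a nondecreasing vector $u$ that lies in all of them, and pays $\|u\|_1$. In the applications, $u_e=c_ew_e$ is the amount spent on edge $e$.

Fix the exponents
$$q=\max\{2,\lceil\log m\rceil\},\qquad p=\frac{q}{q-1},$$
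so that $1/p+1/q=1$ and $m^{1/q}\le2$. The function $F(x)=\sum_e x_e^p$ is strictly convex and continuously differentiable on $\mathbb R^m_{\ge0}$. Its tangent plane at $u$ is
$$L_u(x)=F(u)+\langle\nabla F(u),x-u\rangle=p\sum_e u_e^{p-1}x_e-(p-1)\sum_e u_e^p .$$
By convexity $L_u\le F$, and clearly $L_0=0$.

## 3. COMPUTING A FRACTIONAL SOLUTION BY PROJECTIONS

The algorithm starts with $u=0$ and uses one rule.

> When a covering set $K$ arrives, replace $u$ by the point $v\in K$ that minimizes $F-L_u$.

The minimizer exists and is unique, because $F-L_u$ is continuous, strictly convex, and tends to infinity with its argument. For $p=2$ it is the point of $K$ nearest to $u$.

**Lemma 1.** *In each step, $v\ge u$, and $L_v(z)\ge L_u(z)$ for every $z\in K$.*

*Proof.* Let $z\in K$. The segment from $v$ to $z$ lies in $K$, so the derivative of $F-L_u$ at $v$ along it is nonnegative:
$$\langle\nabla F(v)-\nabla F(u),\,z-v\rangle\ge0. \tag{1}$$
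Taking $z$ to be $v$ plus the $e$th unit vector gives $v_e^{p-1}\ge u_e^{p-1}$, which is the first claim. For any $z\in K$,
$$L_v(z)-L_u(z)=\big(F(v)-L_u(v)\big)+\langle\nabla F(v)-\nabla F(u),\,z-v\rangle,$$
and both terms on the right are nonnegative. $\square$

**Theorem 2.** *The vector $u$ never decreases and lies in all the covering sets that have arrived. If $z$ is any point in all of these sets, then $\|u\|_1\le 2q\,\|z\|_1$.*

*Proof.* The first statement follows from Lemma 1, as the sets are upward closed. By the same lemma, $L_u(z)\ge L_0(z)=0$. Dividing this inequality by $p-1$ and then using $u_e\le\|u\|_p$, we get
$$\|u\|_p^p\;\le\; q\sum_e u_e^{p-1}z_e\;\le\; q\,\|u\|_p^{p-1}\|z\|_1 .$$
Hence $\|u\|_p\le q\|z\|_1$. By Hölder's inequality, $\|u\|_1\le m^{1/q}\|u\|_p\le 2q\|z\|_1$. $\square$

## 4. APPLICATIONS - CONNECTIVITY AND CUTS

### 4.1 The Competitive Ratio

To obtain the theorem of [Alon et al. 2006], we only have to check that their demands define covering sets.

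**Theorem 3.** *Fractional generalized connectivity and fractional generalized cuts, in directed or undirected graphs, have deterministic online algorithms with competitive ratio $2q=O(\log m)$.*

*Proof.* By decomposing a flow into paths, $w$ satisfies a connectivity demand $(S,T)$ exactly when it dominates a convex combination of incidence vectors of simple $S$–$T$ paths. It satisfies a cut demand exactly when $\sum_{e\in P}w_e\ge1$ for every such path $P$. In both cases the solutions form a covering set. In both cases a solution also remains one when each $w_e$ is replaced by $\min\{w_e,1\}$.

Fix the weight of each edge of cost zero at 1 and drop its coordinate, keeping the same $q$. On the other edges substitute $u_e=c_ew_e$. The demands remain covering sets, and the cost becomes $\|u\|_1$. Apply Theorem 2 and output the weights $\min\{u_e/c_e,1\}$. $\square$

When costs and weights are on the vertices, the same proof applies with the vertex incidence vectors of paths, and with $m=|V|$.

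### 4.2 A Polynomial Time Variant

The rule of Section 3 solves a convex program exactly. To match the efficiency of the original algorithm, we can apply the rule to half-spaces instead, where it is explicit. No new competitive analysis is needed.

Let the costs be rational, and scale them to be integers. Write $w(C)=\sum_{e\in C}w_e$. A demand $(S,T)$ is satisfied exactly when $w(C)\ge1$ for every $C$ in a certain family. For a cut demand this is the family of $S$–$T$ paths. For a connectivity demand it is the family of $S$–$T$ cuts, by the max-flow min-cut theorem. In either case a lightest member can be found in polynomial time.

Edges of cost zero again get weight 1, so they never belong to a set $C$ with $w(C)<1$. Let $k=q-1=1/(p-1)$. For every other edge keep a number $a_e$, initially 0, and let $w_e=a_e^k/c_e$. Thus $a_e=u_e^{p-1}$. A new demand is served as follows.

> While a lightest member $C$ of its family has $w(C)<1$:
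>
> Set $a_e\leftarrow a_e+\lambda/c_e$ for all $e\in C$, where $\lambda>0$ is chosen so that the new value $b$ of $w(C)$ lies in $[3/2,\,2]$.

As before, the weights that are output are $\min\{w_e,1\}$.

**Theorem 4.** *For rational costs, this algorithm is $4q$-competitive for both problems. It performs at most $4m$ updates over the whole sequence of demands, and can be implemented in polynomial time.*

*Proof.* Each update increases $\sum_e w_e$ by more than $1/2$, and no weight ever exceeds 2. So there are at most $4m$ updates, and every demand ends up satisfied.

Consider an update from $u$ to $v$, and let $K=\{x\ge0:\sum_{e\in C}x_e/c_e\ge b\}$. Then $v\in K$, and for $z\in K$ the left side of (1) equals $p\lambda\,(\sum_{e\in C}z_e/c_e-b)\ge0$. By convexity, $v$ minimizes $F-L_u$ on $K$. The update is therefore exactly the step of Section 3 for the set $K$. Since $b\le2$, the vector $(2c_ew_e^*)_e$ lies in every such $K$, and Theorem 2 gives the ratio $4q$.

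It remains to find $\lambda$. The value $w(C)$ increases continuously and without bound in $\lambda$. As long as $w(C)\le2$, every $e\in C$ has $a_e^j\le\max\{1,a_e^k\}\le2c_e$ for $0\le j\le k$. In this range,
$$\lambda\le c_ea_e\le2c_e^2\qquad\text{and}\qquad \frac{dw_e}{d\lambda}=\frac{k\,a_e^{k-1}}{c_e^2}\le2k.$$
The acceptable values of $\lambda$ thus form a closed subinterval of $[0,\,2\max_e c_e^2]$ of length at least $1/(4km)$. Binary search over the multiples of $1/(4km)$ finds one. Each $a_e$ is then always a multiple of $1/(4kmc_e)$ and at most $2c_e$, so all numbers have polynomial length. $\square$

## 5. CONCLUDING REMARKS

The graph plays no part in Theorem 2. With the same ratio, a demand may ask for any amount of bandwidth, or for several commodities to be routed simultaneously, provided that weights above 1 are allowed. It may also be a linear inequality $\sum_e\alpha_ew_e\ge1$ with arbitrary nonnegative coefficients, not all zero. For such inequalities a logarithmic ratio was already known [Buchbinder and Naor 2009].

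Applying Hölder's inequality to the sum $\sum_e u_e^{p-1}z_e$ in the proof of Theorem 2 gives $\|u\|_p\le\frac{p}{p-1}\|z\|_p$, and this holds for the algorithm run with any $p>1$. The constant is that of Doob's $L^p$ maximal inequality. Indeed, our choice of $F$ was suggested by the argument of [Kesselheim et al. 2026], together with the pathwise form of that inequality [Acciaio et al. 2013]. It would be interesting to know which other guarantees of posterior matching can be attained by one projection per request.
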